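# Returning Downstream Value in Tree-based Data Trading: Exact Limits and Prior-Free Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Profit reallocation is meant to pay data suppliers for the value their data creates after resale. It is known to expand trade, but how much of that value it can return to a supplier has not been determined. We settle this question in the tree-based trading game of Ma et al., under their positivity and homogeneity assumptions. A seller's *share* is the fraction of her marginal first-best downstream value that she receives.

We characterize exactly which depth-dependent shares can be guaranteed on trees of depth $d$. Every attainable guarantee is met by a linear mechanism that knows neither the tree nor the distributions, beyond the depth bound and the class they come from. Nonlinear, history-dependent mechanisms tailored to the market guarantee no more.

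When the ratio of a buyer's valuation to her seller's has monotone hazard rate, the baseline mechanism guarantees the data source a share of exactly $e^{-d}$, and the best linear guarantee is $(1+o(1))\,d^{-1/2}$. The best share that can be guaranteed to all sellers at once is $(\kappa^*+o(1))\,d^{-3/2}$, where $\kappa^*=4\cdot3^{-9/4}\pi^{3/2}\approx1.880$. Splitting each payment equally among the buyer's ancestors achieves the constant $\sqrt3$. We also show that, for exponential ratios, the source's optimal revenue under linear mechanisms obeys a Pythagorean law on every tree, up to a factor $e$: values add across branches and add in quadrature along paths.

## 1 Introduction

A dataset can be refined and resold many times, and most of its value may arise far from the party who supplied it. Profit reallocation mechanisms (PRMs) respond by passing part of every payment to the buyer's ancestors in the resale tree [13, 14, 16]. Ma et al. [14] prove that, under positivity and homogeneity, every PRM weakly expands trade relative to the baseline in which each seller keeps her own revenue.

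That theorem concerns which trades take place. The purpose of reallocation raises a different question: *what fraction of the value that a seller enables can be returned to her?* The question applies to the source and to every intermediary, since each supplies the product on which her subtree is built. Two things limit the answer. Revenue comes from prices, and a rejected price shuts down a whole subtree. Moreover, the sellers on a path all lay claim to the same downstream payments.

We first solve the problem in a fixed market (Section 4). A one-dimensional budget recursion describes all attainable returns, and *cascades*, in which each seller keeps a fixed fraction of her inflow and passes up the rest, attain them. For the source alone, the recursion is approximated by a Pythagorean rule. The reason is that a small price $t$ raises revenue of order $t$ but, with exponential ratios, destroys only about $t^2/2$ of the downstream value. The few buyers it excludes have the least valuable subtrees.

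We then ask what can be guaranteed across markets (Section 5). Here a cascade whose rates depend only on depth is exactly optimal. Under monotone hazard rates (MHR), the worst markets are chains with exponential ratios, and we obtain the full asymptotic trade-off between the source's share and the intermediaries' share. Finally, we determine the guarantees of the mechanisms that [14] compares experimentally (Section 6).

Our contributions, all under positivity and homogeneity with finite means, are:

- An exact description of the returns attainable in a given market, and a Pythagorean law for the source's revenue (Theorems 1 and 2).
- An exact description of the shares that can be guaranteed over any scale-closed class of distributions, with a prior-free optimal mechanism (Theorem 3).
- For MHR ratios, the sharp rates $d^{-1/2}$ and $\kappa^*d^{-3/2}$ and the curve between them (Theorem 4).
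- For MHR ratios, a proof that the baseline and every fixed geometric rule return an exponentially small worst-case share, while equal splitting asymptotically achieves $92\%$ of the best common share (Theorem 5).

## 2 Related Work

**Profit reallocation and resale.** Xin et al. [16] propose the geometric rule TBDS. Ma et al. introduce general PRMs on chains [13] and trees [14], compute their equilibria, and compare trade and welfare with the baseline. The chain paper reports individual utilities in simulations, and the tree paper lists revenue and fairness among future directions. Neither bounds what a seller can receive. Ali et al. [1] show that competition from resellers limits an information seller's rents. In our setting the limit comes from private information.

**Rewards in sequential processes.** The difficulty of rewarding successive contributors from one stream of profit is central to cumulative innovation [7]. Rules that pass revenue up a hierarchy are studied in [6, 11]. Hougaard et al. [10] and Gudmundsson et al. [8] find reward rules that are optimal for welfare or for the initiator when agents invest to extend a chain. There the value to be divided is available to the designer. Here it must first be collected from privately informed buyers.

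**Revenue versus welfare.** Three ideas that we use are classical. Contingent payments reduce information rents [3, 9], revenue sharing aligns a reseller's prices with the interest of the supply chain [2], and information rents compound along a hierarchy [15]. A posted price earns a $1/e$ fraction of the mean of an MHR valuation [4], and the revenue–welfare curve of a posted price is studied in [5]. Our Lemma 3 is an elementary weighted form of the $1/e$ bound. Kleinberg and Yuan [12] obtain a revenue-to-welfare ratio of order $n^{-1/2}$ for public projects with independent values, through anti-concentration. Our square root comes from correlation and disappears under independence (Section 7).

## 3 Model

### 3.1 Tree-Based Data Trading Game

We use the game of [14]. Players are the nodes of a finite tree whose root $r$, the *source*, holds the data. We write $\mathrm{Parent}(i)$, $\mathrm{Children}(i)$, $\mathrm{Path}(i)$ and $\mathrm{Desc}(i)$ for the parent, children, strict ancestors and strict descendants of $i$. The root has depth $0$. A *seller* is a non-leaf player, and an *intermediary* is a seller other than $r$.

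A seller who holds the data posts a price $p_j\ge0$ to each child $j$. The child observes her private valuation $v_j$ and the history $h_j$ of prices on the path to her, including $p_j$. If she buys, she pays $p_j$, obtains $v_j$, and may resell. We call this *trade $j$*.

**Assumption 1 (Positivity and Homogeneity).** We have $v_r>0$ and $v_j=X_j\,v_{\mathrm{Parent}(j)}$ for $j\ne r$. The *multipliers* $X_j$ are positive, independent of each other and of $v_r$, and have finite means $\mu_j$.

These are the Markov, positivity and homogeneity assumptions of [14], with finite means in place of bounded supports. We impose Assumption 1 throughout. A *market* is a tree together with the laws of its multipliers, which the players know. A multiplier $X$ is *MHR* if $t\mapsto\Pr[X\ge t]$ is log-concave.

### 3.2 Profit Reallocation Mechanisms

A PRM gives each $k\in\mathrm{Path}(m)$ a fraction $\pi(m,k)\ge0$ of the payment $p_m$, with $\sum_k\pi(m,k)\le1$.

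**Definition 1 (Cascade).** A *cascade* with rates $\beta_i\in(0,1]$ and $\beta_r=1$ is the budget-balanced PRM
$$\pi(m,k)=\beta_k\prod_{\ell\in\mathrm{Path}(m)\cap\mathrm{Desc}(k)}(1-\beta_\ell).$$
Each seller $i$ keeps a fraction $\beta_i$ of her *inflow*, which consists of her children's payments and whatever they pass up. In a *level cascade*, all sellers at depth $k$ have the same rate $\beta_k$.

The three model-independent mechanisms of [14] are level cascades. For $k\ge1$, the baseline RAW has $\beta_k=1$, and TBDS with parameter $\alpha\in(0,1)$ has $\beta_k=1-\alpha$. The equal split AVE has $\beta_k=1/(k+1)$.

Our upper bounds cover a larger class.

**Definition 2 (Generalized Mechanism).** A *generalized mechanism* responds to trade $m$ with nonnegative transfers to the players in $\mathrm{Path}(m)$ that sum to at most $p_m$. The transfers are arbitrary measurable functions of $h_m$.

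### 3.3 Utility and Solution Concept

A buyer's utility is her valuation, minus her price, plus her transfers. An *equilibrium* is a perfect Bayesian equilibrium in measurable pure strategies. Buying decisions are optimal at every history and every valuation in $(0,\infty)$, and prices are optimal after every purchase.

Let $g_i(h_i,v)$ be the expected transfers to $i$ if she holds the data at history $h_i$ with valuation $v$. We call these her *receipts*. For a PRM, the *canonical equilibrium* is the one selected in [14]: indifferent buyers accept, and sellers post their smallest optimal price. The following is the homogeneity scaling lemma of [14].

**Fact 1.** *In the canonical equilibrium of a PRM, $g_i(h_i,v)=\hat g_i\,v$ for a constant $\hat g_i\ge0$.*

### 3.4 Downstream Value and Shares

If all trades below $i$ occur, her descendants obtain total expected value $W_iv_i$, where
$$W_i=\sum_{j\in\mathrm{Children}(i)}\mu_j(1+W_j).$$

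**Definition 3 (Return and Share).** In an equilibrium, seller $i$ has *return* $\gamma\ge0$ if $g_i(h_i,v)-\gamma v$ is nondecreasing in $v$ for every $h_i$. She has *share* $\rho$ if she has return $\rho W_i$.

One more unit of $v_i$ adds $W_i$ to the first-best downstream value, and a seller with share $\rho$ collects at least $\rho W_i$ of it. Since $g_i\ge0$, return $\gamma$ implies $g_i(h_i,v)\ge\gamma v$. In the canonical equilibrium of a PRM, share $\rho$ simply means $\hat g_i\ge\rho W_i$.

## 4 Attainable Returns in a Fixed Market

For a multiplier $X$ and weights $a,b\ge0$, define
$$R_X(t)=t\Pr[X\ge t],\qquad M_X(t)=\mathbb E[X\mathbf 1\{X\ge t\}],\qquad \Gamma_X(a,b)=\max_{t\ge0}\{aR_X(t)+bM_X(t)\}.$$
The maximum exists because the objective is upper semicontinuous and vanishes at infinity. We have $R_X\le M_X\le\mathbb EX$. Hence $\Gamma_X$ is nondecreasing and $\mathbb EX$-Lipschitz in each argument. It is also positively homogeneous, and $\Gamma_{cX}=c\,\Gamma_X$. We abbreviate $\Gamma_{X_j}$ to $\Gamma_j$, and likewise for $R$ and $M$. Proofs not given in the text are in Appendix A.

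### 4.1 Optimality of Cascades

**Lemma 1.** *A cascade has an equilibrium. In every equilibrium, player $i$ has expected inflow $T_iv_i$ and receipts $\beta_iT_iv_i$, where $T_i=0$ at leaves and*
$$T_i=\sum_{j\in\mathrm{Children}(i)}\Gamma_j\big(1+\beta_jT_j,\ (1-\beta_j)T_j\big).\tag{1}$$

Now fix target returns $\gamma_i\ge0$, with $\gamma_i=0$ at leaves. Define *budgets* from the bottom up, with $B_i=0$ at leaves and
$$B_i=\sum_{j\in\mathrm{Children}(i)}\Gamma_j(1+\gamma_j,\ B_j-\gamma_j).\tag{2}$$
The budget $B_i$ is defined as long as $\gamma_j\le B_j$ for every $j\in\mathrm{Desc}(i)$.

Let $D_i(h_i,v)$ be the expected transfers from trades in $\mathrm{Desc}(i)$ to the players in $\mathrm{Path}(i)\cup\{i\}$, given that $i$ holds the data. In a cascade, this is the expected inflow of $i$.

**Lemma 2.** *Suppose that, in an equilibrium of a generalized mechanism, every intermediary $j$ has return $\gamma_j$. Then all budgets are defined, and $g_i(h_i,v)\le D_i(h_i,v)\le B_iv$ for every $i$.*

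*Proof Sketch.* The price paid by $j$ is at most what her lowest accepting type $\tau$ would pay. A type $v>\tau$ therefore keeps a rent of at least $(1+\gamma_j)(v-\tau)$. What remains for her ancestors is bounded by the summand in (2). ∎

**Theorem 1.** *Positive returns $(\gamma_i)$ for the sellers are attained in some equilibrium of some generalized mechanism if and only if $\gamma_i\le B_i$ for every seller. In that case, the cascade with $\beta_i=\gamma_i/B_i$ for each intermediary attains them in every equilibrium.*

*Proof.* Necessity follows from Lemma 2 and $g_i\ge\gamma_iv$. For the stated cascade, induction turns (1) into (2), so $T_i=B_i$. Each intermediary then receives $\gamma_iv_i$, and the source receives $B_rv_r$. ∎

Let $V_i$ be the budget when all targets are zero:
$$V_i=\sum_{j\in\mathrm{Children}(i)}\Gamma_j(1,V_j).$$

**Corollary 1.** *Consider a market of depth at most $d$.*

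1. *If every intermediary's receipts are nondecreasing in her valuation, then $g_i\le V_iv_i$ for all $i$. This applies to the canonical equilibrium of every PRM.*
2. *A level cascade gives each seller $i$ at depth $k$ the return $\beta_k\prod_{\ell=k+1}^{d-1}(1-\beta_\ell)\,V_i$. In particular, TBDS gives the source $\alpha^{d-1}V_r$, and AVE gives every seller $V_i/d$.*

Thus $V_r$ is the supremum of the source's return over all PRMs, and TBDS approaches it as $\alpha\to1$.

### 4.2 A Pythagorean Law for the Source

**Lemma 3.** *If $X$ is MHR and $a+b>0$, then $\Gamma_X(a,b)\ge\mathbb EX\cdot(a+b)\,e^{-a/(a+b)}$, with equality for exponential $X$.*

Let $w_j=\mathbb E[v_j\mid v_r=1]$, so that $W_r=\sum_{j\ne r}w_j$. Define
$$P_j=\sqrt{w_j^2+\Big(\sum_{c\in\mathrm{Children}(j)}P_c\Big)^2}\quad(j\ne r),\qquad P=\sum_{j\in\mathrm{Children}(r)}P_j .$$

**Theorem 2.**

1. *If all multipliers are MHR, then $V_r\ge P/e$.*
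2. *If $R_j(t)^2/K^2+M_j(t)^2\le\mu_j^2$ for all $j$ and $t$, then $V_r\le KP$. This condition holds with $K=1$ for exponential laws. It holds with some finite $K$ for any law whose density is bounded below near zero.*

**Example 1.** Take a complete $m$-ary tree of depth $d$ whose multipliers are exponential with mean $\mu$. Then $P^2=\sum_{k=1}^d(m\mu)^{2k}$ and $W_r=\sum_{k=1}^d(m\mu)^k$. With $\lambda=|\ln(m\mu)|$, the source's optimal share is within a factor $e$ of
$$\frac P{W_r}=\sqrt{\frac{\tanh(\lambda/2)}{\tanh(d\lambda/2)}},$$
read as $d^{-1/2}$ when $\lambda=0$. As $d$ grows, the share stays bounded away from zero unless $m\mu=1$, the case in which all levels are equally valuable.

## 5 Optimal Guarantees across Markets

### 5.1 Exact Characterization

Let $\mathcal C$ be a nonempty class of multiplier laws that is closed under scaling. A *$(\mathcal C,d)$-market* has depth at most $d$ and all multipliers in $\mathcal C$. For $0\le\rho\le u\le1$, define
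$$\Psi(u,\rho)=\inf_{X\in\mathcal C,\ 0<a<1}\frac{\Gamma_X\big(a+(1-a)\rho,\ (1-a)(u-\rho)\big)}{\mathbb EX}.$$
By continuity, the infimum is unchanged if $a$ ranges over $[0,1]$. Taking $a=0$ shows that $\Psi(u,\rho)\le u$.

Given target shares $\rho_0,\dots,\rho_{d-1}$, set
$$u_{d-1}=\inf_{X\in\mathcal C}\frac{\Gamma_X(1,0)}{\mathbb EX},\qquad u_{k-1}=\Psi(u_k,\rho_k),\tag{3}$$
stopping if $\rho_k>u_k$.

**Theorem 3.** *For positive $\rho_0,\dots,\rho_{d-1}$, the following are equivalent.*

1. *Every $(\mathcal C,d)$-market has a generalized mechanism and an equilibrium in which each seller at depth $k$ has share $\rho_k$, for all $k$.*
2. *$\rho_k\le u_k$ for $k=d-1,\dots,0$.*
3. *One level cascade gives these shares in every equilibrium of every $(\mathcal C,d)$-market.*

*The cascade can be taken to have $\beta_k=\rho_k/u_k$ for $k\ge1$.*

We call such shares *guaranteeable*.

*Proof.* Statement 3 implies statement 1 by Lemma 1.

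*Statement 2 implies statement 3.* We show by induction from the bottom that $T_i\ge u_kW_i$ for each seller $i$ at depth $k$. Consider the term of a child $j$ in (1). If $j$ is a leaf, the term is $\Gamma_j(1,0)\ge u_{d-1}\mu_j\ge u_k\mu_j$. Otherwise, monotonicity and the induction hypothesis bound it below by
$$\Gamma_j\big(1+\rho_{k+1}W_j,\ (u_{k+1}-\rho_{k+1})W_j\big)\ \ge\ \mu_j(1+W_j)\,\Psi(u_{k+1},\rho_{k+1}),$$
where we took $a=1/(1+W_j)$. Summing over $j$ proves the claim. An intermediary thus has return $\beta_ku_kW_i=\rho_kW_i$, and the source has return $u_0W_r\ge\rho_0W_r$.

*Statement 1 implies statement 2.* Fix $k$ such that $\rho_\ell\le u_\ell$ for all $\ell>k$, and fix $\eta>0$. We build a chain with players $0,\dots,d$.

Choose $X_d$ within $\eta$ of the infimum defining $u_{d-1}$. For $k<\ell<d$, choose $(X_\ell,a_\ell)$ within $\eta$ of the infimum defining $u_{\ell-1}$. These ratios are invariant under scaling. For $\ell=d-1,\dots,k+1$ in turn, we may therefore rescale $X_{\ell+1}$ so that $1/(1+W_\ell)=a_\ell$. The remaining multipliers are arbitrary members of $\mathcal C$.

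Suppose that the shares are attained on this chain, and take $\gamma_\ell=\rho_\ell W_\ell$. By Lemma 2 the budgets are defined. Put $b_\ell=B_\ell/W_\ell$. Then $b_{d-1}\le u_{d-1}+\eta$. For $k<\ell<d$, equation (2) and the Lipschitz property give
$$b_{\ell-1}=\frac{\Gamma_\ell\big(a_\ell+(1-a_\ell)\rho_\ell,\ (1-a_\ell)(b_\ell-\rho_\ell)\big)}{\mu_\ell}\ \le\ u_{\ell-1}+\eta+(b_\ell-u_\ell)^+ .$$
Hence
$$B_k\le(u_k+d\eta)\,W_k.\tag{4}$$
Theorem 1 yields $\rho_k\le u_k+d\eta$. Letting $\eta\to0$ gives $\rho_k\le u_k$, and statement 2 follows by downward induction on $k$. ∎

### 5.2 Monotone Hazard Rates

From now on, $\mathcal C$ is the class of MHR laws.

**Lemma 4.** *We have $u_{d-1}=1/e$. For $0<u\le1/e$ and $0\le\rho\le u$,*
$$\Psi(u,\rho)=\begin{cases}t\,e^{-t}\ \text{ with }\ t=\dfrac{u-\rho}{1-u},&\rho\le u^2,\\[2mm] u\,e^{-\rho/u},&\rho\ge u^2.\end{cases}$$
*The same holds for the class of MHR laws with bounded support.*

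**Theorem 4.** *Let $\rho_0=\sigma_d\,d^{-1/2}$ and $\rho_1=\dots=\rho_{d-1}=\kappa_d\,d^{-3/2}$. Suppose that $\sigma_d,\kappa_d>0$ converge to finite limits $\sigma,\kappa$, not both zero, and put*
$$J(\sigma,\kappa)=\int_\sigma^\infty\frac{dx}{\kappa+x^3/2}.$$
*If $J(\sigma,\kappa)>1$, these shares are guaranteeable over MHR markets for all large $d$. If $J(\sigma,\kappa)<1$, they are not guaranteeable for any large $d$.*

*Proof Sketch.* One step of (3) lowers $u$ by about $\rho+u^3/2$. The first term pays an intermediary, and the second is the loss from adding a level. The integral counts, in units of $d$, the steps that can be taken before $u$ falls to the source's target. ∎

**Corollary 2.** *Over MHR markets of depth at most $d$:*

1. *The supremal share that can be guaranteed to the source is $(1+o(1))\,d^{-1/2}$. This holds for PRMs in their canonical equilibria. It also holds for generalized mechanisms in equilibria where each intermediary's receipts are nondecreasing in her valuation.*
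2. *The best share that can be guaranteed to all sellers is $(\kappa^*+o(1))\,d^{-3/2}$, where $\kappa^*=4\cdot3^{-9/4}\pi^{3/2}\approx1.880$.*

*Proof.* For part 1, $J(\sigma,0)=\sigma^{-2}$, so Theorems 3 and 4 give the lower bound. On the chain with unit exponential multipliers, $W_r=d$ and $V_r\le P=\sqrt d$. Corollary 1 then gives the upper bound.

For part 2, take $\sigma_d=\kappa_d/d$. We have $J(0,\kappa)=2^{1/3}\kappa^{-2/3}\cdot2\pi/(3\sqrt3)$, which equals $1$ at $\kappa=\kappa^*$. ∎

## 6 Comparison between PRMs

The *worst-case share* of a level cascade at depth $k$ is the infimum of $\beta_kT_i/W_i$ over all MHR markets of depth at most $d$ and all sellers $i$ at depth $k$.

**Theorem 5.** *The worst-case share of a level cascade at depth $k$ is exactly $\beta_ku_k$, where $u_{d-1}=1/e$ and $u_{k-1}=\Psi(u_k,\beta_ku_k)$. In particular:*

1. *Under RAW, the source's worst-case share is $e^{-d}$.*
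2. *Under TBDS, it is at most $e^{-1-(1-\alpha)(d-1)}$.*
3. *Under AVE, the smallest worst-case share over all depths is $(\sqrt3+o(1))\,d^{-3/2}$.*

Since $\sqrt3/\kappa^*\approx0.921$, equal splitting is nearly optimal among all generalized mechanisms for this objective, although it does not even use $d$.

At small depths the recursion should be used in place of the asymptotic formulas. Table 1 evaluates it at $d=5$, the depth used in the main table of [14].

**Table 1.** Worst-case shares over MHR markets of depth at most $5$, rounded.

| Mechanism | Source | Worst-off seller |
|---|---|---|
| RAW | 0.0067 | 0.0067 |
| TBDS, $\alpha=1/2$ | 0.050 | 0.041 |
| AVE | 0.099 | 0.073 |
| Cascade with the best common share | 0.083 | 0.083 |
| TBDS, limit $\alpha\to1$ | 0.26 | 0 |

## 7 Conclusion

Under positivity and homogeneity, we determined how much downstream value profit reallocation can return to sellers. For MHR multipliers, it improves the worst-case share from exponentially to polynomially small in the depth, and level cascades attain the optimal guarantees.

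Some assumption beyond positivity and MHR is needed. Consider a chain whose *valuations* are independent unit exponentials. In the canonical equilibrium of any PRM, $g_j$ and $D_j$ are constants, and the argument of Lemma 2 gives $D_{j-1}\le\max_{t\ge0}(t+D_j)e^{-t}$. By induction $D_j\le1$ for all $j$, so the source collects at most $1$ out of a downstream value of $d$. Open directions include the sharp rates under partial dependence, negative valuations, and products built from several inputs.

## A Omitted Proofs

### A.1 Proof of Fact 1: Linear Receipts

We check that finite means suffice. Suppose inductively that all thresholds and prices in the subtree of a child $j$ of $i$ are linear in the relevant valuations. Then $j$ buys exactly when $(1+\hat g_j)v_j\ge p_j$. If she buys, the expected transfers to $i$ from $\mathrm{Desc}(j)$ equal $bv_j$ for a constant $b\ge0$.

The price $p_j=(1+\hat g_j)tv_i$ therefore earns $i$ the amount
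$$v_i\big[\pi(j,i)(1+\hat g_j)R_j(t)+bM_j(t)\big].$$
The smallest maximizer $t$ exists and depends on neither $v_i$ nor $h_i$. So the prices, receipts and threshold of $i$ are linear in $v_i$. ∎

### A.2 Proof of Lemma 1: Cascade Equilibria

Suppose that each child $j$ of $i$ has expected inflow $T_jv_j$ after buying, at every history. Write $p_j=(1+\beta_jT_j)tv_i$. Then $j$ accepts if $X_j>t$ and rejects if $X_j<t$. The expected inflow of $i$ through $j$ is thus at most
$$v_i\big[(1+\beta_jT_j)R_j(t)+(1-\beta_j)T_jM_j(t)\big],$$
with equality if indifferent buyers accept. However ties are broken, this amount is attained when $t=0$, and for $t>0$ it is approached by prices increasing to $p_j$.

The price $p_j$ affects only the subtree of $j$, and $i$ keeps a positive fraction of her inflow. In any equilibrium she therefore maximizes the inflow through each child, which gives (1). Accepting when indifferent and posting a maximizing price defines an equilibrium. ∎

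### A.3 Proof of Lemma 2: Budget Bound

The inequality $g_i\le D_i$ holds because transfers are nonnegative. We prove $D_i\le B_iv$ from the bottom up. It is trivial at leaves.

Fix $i$, $h_i$, $v_i$ and a child $j$. These determine $h_j$, which we suppress, and $p_j$. By induction, $\gamma_jv\le g_j(v)\le D_j(v)\le B_jv$, so $\gamma_j\le B_j$.

Let $A$ be the set of valuations at which $j$ accepts. If $A$ is empty, the subtree of $j$ contributes nothing. Otherwise let $\tau=\inf A$. For $v'\le v$ in $A$, optimality of accepting and Definition 3 give
$$p_j\le v'+g_j(v')\le v'+g_j(v)-\gamma_j(v-v').$$
Letting $v'$ tend to $\tau$ yields $p_j-g_j(v)\le(1+\gamma_j)\tau-\gamma_jv$.

Given $v_j=v\in A$, the trades in the subtree of $j$ send to $\mathrm{Path}(j)$ an expected amount of at most
$$p_j+D_j(v)-g_j(v)\le(1+\gamma_j)\tau+(B_j-\gamma_j)v.$$
The right side is nonnegative and $A\subseteq[\tau,\infty)$. Averaging over $v_j=X_jv_i$ bounds the contribution of $j$ by
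$$v_i\big[(1+\gamma_j)R_j(\tau/v_i)+(B_j-\gamma_j)M_j(\tau/v_i)\big]\le v_i\,\Gamma_j(1+\gamma_j,B_j-\gamma_j).$$
Summing over the children completes the induction. ∎

### A.4 Proof of Corollary 1: Optimal Return

Part 1 is Lemma 2 with zero targets, together with Fact 1.

For part 2, let $c_k=\prod_{\ell=k+1}^{d-1}(1-\beta_\ell)\le1$. We show that $T_i\ge c_kV_i$ at depth $k$. A leaf child contributes $\Gamma_j(1,0)$ to both $T_i$ and $V_i$. Any other child contributes to $T_i$ at least
$$\Gamma_j\big(1,(1-\beta_{k+1})c_{k+1}V_j\big)\ge c_k\,\Gamma_j(1,V_j).$$
For TBDS, $c_0=\alpha^{d-1}$. For AVE, $c_k=(k+1)/d$. ∎

### A.5 Proof of Lemma 3: Exponential Laws Are Extremal

By homogeneity, take $(a,b)=(\theta,1-\theta)$. Let $\bar F(t)=\Pr[X\ge t]$, $\mu=\mathbb EX$ and $S(t)=\int_t^\infty\bar F$. Since $M_X=R_X+S$, the objective is $R_X+(1-\theta)S$.

By log-concavity,
$$\frac{S(t)}{\bar F(t)}=\int_0^\infty\frac{\bar F(t+x)}{\bar F(t)}\,dx$$
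is nonincreasing. So $\lambda=\bar F/S$ is nondecreasing where $S>0$, and $S(t)=\mu\exp(-\int_0^t\lambda)$.

Choose $t$ with $S(t)=\mu e^{-\theta}$. Then
$$\theta=\int_0^t\lambda\le t\lambda(t)=\frac{R_X(t)}{S(t)}.$$
The objective at $t$ is therefore at least $S(t)=\mu e^{-\theta}$.

For the unit exponential, the objective is $(t+1-\theta)e^{-t}$. Its maximum is $e^{-\theta}$, attained at $t=\theta$. ∎

### A.6 Proof of Theorem 2: Pythagorean Law

For $j\ne r$, put $Z_j=w_{\mathrm{Parent}(j)}\Gamma_j(1,V_j)$ and $z_j=\sum_{c\in\mathrm{Children}(j)}Z_c=w_jV_j$. Then
$$Z_j=\frac{\Gamma_j(w_j,z_j)}{\mu_j},\qquad V_r=\sum_{j\in\mathrm{Children}(r)}Z_j.$$

*Part 1.* For $\theta\in[0,1]$,
$$e^{-\theta}-1+\theta=\theta^2\int_0^1(1-s)e^{-\theta s}\,ds\ge\frac{\theta^2}e,\qquad e^{-\theta}+1-\theta\ge\frac1e.$$
Multiplying gives $e^{-2\theta}\ge(1-\theta)^2+\theta^2/e^2$. Apply Lemma 3 with $\theta=w_j/(w_j+z_j)$ to get $Z_j^2\ge z_j^2+w_j^2/e^2$. By induction, $Z_j\ge P_j/e$.

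*Part 2.* By Cauchy–Schwarz,
$$w_jR_j+z_jM_j\le\mu_j\sqrt{K^2w_j^2+z_j^2}.$$
By induction, $Z_j\le KP_j$.

The condition on $K$ is invariant under scaling. For the unit exponential, $R^2+M^2=(1+2t+2t^2)e^{-2t}\le1$. If a law with mean $\mu$ has density at least $c>0$ on $(0,\delta)$, then
$$\mu^2-M(t)^2\ge\mu\,\mathbb E[X\mathbf 1\{X<t\}]\ge\tfrac12\mu c\min(t,\delta)^2.$$
Since $R(t)\le\min(t,\mu)\le\max(1,\mu/\delta)\min(t,\delta)$, a finite $K$ works. ∎

### A.7 Proof of Lemma 4: The MHR Recursion

By Lemma 3, the unit exponential attains the infimum over $X$. So $u_{d-1}=1/e$ and
$$\Psi(u,\rho)=\min_{a\in[0,1]}\max_{t\ge0}\ e^{-t}\big[at+(1-a)(ut+u-\rho)\big].$$
For fixed $a$, the maximizer is
$$\theta(a)=\frac{a+(1-a)\rho}{a+(1-a)u},$$
which runs continuously from $\rho/u$ to $1$.

If $\rho\le u^2$, then $t^*=(u-\rho)/(1-u)$ lies in $[\rho/u,1]$. At $t=t^*$ the bracket equals $t^*$ for every $a$. The inner maximum is therefore always at least $t^*e^{-t^*}$, with equality when $\theta(a)=t^*$.

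If $\rho\ge u^2$, then at $t=\rho/u$ the bracket is $a\rho/u+(1-a)u\ge u$. The inner maximum is therefore always at least $ue^{-\rho/u}$, with equality at $a=0$.

Finally, conditioning the exponential on $[0,H]$ gives a bounded MHR law. This multiplies $R$ and $M$ by at most $1/(1-e^{-H})$, and the mean tends to $1$ as $H\to\infty$. So the infima over bounded laws are the same. ∎

### A.8 Proof of Theorem 4: Asymptotic Trade-off

**Estimates.** For $0<u\le1/e$, $0\le\rho\le u$ and $0\le\beta\le1$, the following hold with absolute constants:
$$u/e\le\Psi(u,\rho)\le ue^{-\rho/u},\tag{5}$$
$$(1-\beta)\Psi(u,0)\le\Psi(u,\beta u)\le\Psi(u,0),\tag{6}$$
$$1\le\Psi(u,0)^{-2}-u^{-2}\le1+O(u),\tag{7}$$
$$u-\Psi(u,\rho)=\rho+u^3/2+O(u\rho+u^4+\rho^2/u).\tag{8}$$

Since $R\le M$, the function $\Psi$ is nonincreasing in $\rho$. Together with $\Psi(u,u)=u/e$, this gives the left side of (5) and the right side of (6). The right side of (5) is the choice $a=0$. For the left side of (6), replacing $\rho=0$ by $\rho=\beta u$ leaves each argument of $\Gamma_X$ at least $1-\beta$ times as large.

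With $t=u/(1-u)$, the difference in (7) equals $(e^{2t}-(1+t)^2)/t^2$, which gives both bounds.

For (8) with $\rho\le u^2$, the number $t$ of Lemma 4 satisfies
$$t=u+u^2+u^3-\rho,\qquad t^2=u^2+2u^3,\qquad t^3=u^3,$$
each up to $O(u\rho+u^4)$. Substitute these into $te^{-t}=t-t^2+t^3/2+O(t^4)$. For $\rho\ge u^2$, use $u(1-e^{-\rho/u})=\rho+O(\rho^2/u)$ and $u^3\le u\rho$.

**Counting steps.** Let $\rho=\kappa_dd^{-3/2}$ and $b=\max(\rho_0,\rho)$. Iterate $u\mapsto\Psi(u,\rho)$ from $1/e$, and let $n$ be the number of iterates that are at least $b$. The iterates decrease. By Theorem 3, the shares are guaranteeable if $n\ge d$, and only if $n\ge d-1$.

Fix a small $\eta>0$ and put $b'=\max(b,\rho/\eta)$. For large $d$ we have $b'<\eta/e$. We count the iterates in three ranges.

- By (6) and (7), each step raises $u^{-2}$ by at least $1$. So at most $\eta^{-2}$ iterates exceed $\eta$.
- By (5), each step lowers $u$ by at least $(1-1/e)\rho$. So $O(1/\eta)$ iterates lie in $[b,b')$.
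- For $u\in[b',\eta]$, estimate (8) shows that the step has length $(\rho+u^3/2)(1+O(\eta))=O(\eta u)$. The integral of $\varphi(y)=1/(\rho+y^3/2)$ over such a step is therefore $1+O(\eta)$.

By (5), the steps of the third kind cover $[b',\eta/e]$, and only the last of them reaches below $b'$. The integral of $\varphi$ over $[\eta/e,\infty)$ is $O(\eta^{-2})$, and over $[b,b']$ it is at most $1/\eta$. Hence
$$n=(1+O(\eta))\int_b^\infty\varphi(y)\,dy+O(\eta^{-2}).$$

Substituting $y=x/\sqrt d$ turns the integral into $d\,J(b\sqrt d,\kappa_d)$. We have $b\sqrt d\to\sigma$, and $J$ is continuous on $[0,\infty)^2\setminus\{(0,0)\}$. Letting $d\to\infty$ and then $\eta\to0$ gives $n/d\to J(\sigma,\kappa)$. ∎

### A.9 Proof of Theorem 5: Comparison between PRMs

**Exact shares.** Put $\rho_k=\beta_ku_k$, which is positive by (5). Theorem 3 shows that the cascade guarantees these shares. On the chain built in its proof, Lemma 2 and (4) give $T_k\le B_k\le(u_k+d\eta)W_k$. So the worst-case share is exactly $\beta_ku_k$.

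**RAW and TBDS.** Part 1 follows from $\Psi(u,u)=u/e$. Part 2 follows from $\Psi(u,\beta u)\le ue^{-\beta}$ with $\beta=1-\alpha$.

**AVE.** Here $\beta_k=1/(k+1)$. Put $Y_k=\rho_k^{-2}=(k+1)^2u_k^{-2}$. We must show that $\max_kY_k=(1+o(1))\,d^3/3$.

By (6) and (7), $u_k\le(d-k)^{-1/2}$, so $\sum_ku_k=O(\sqrt d)$. By (6),
$$\rho_{k-1}=\frac{u_{k-1}}k\ge\frac{\Psi(u_k,0)}{k+1}.$$
Then (7) gives $Y_{k-1}\le Y_k+(k+1)^2(1+O(u_k))$. Since $Y_{d-1}=e^2d^2$, summation yields
$$Y_k\le d^3/3+O(d^{5/2})\qquad\text{for all }k.\tag{9}$$

Conversely, for $k\ge1$, estimate (8) gives
$$\frac{\rho_{k-1}}{\rho_k}=\frac{\Psi(u_k,\beta_ku_k)}{(1-\beta_k)u_k}=1-\frac{u_k^2}2+O(\beta_ku_k+u_k^3+\beta_k^2).$$
Use $x^{-2}\ge1+2(1-x)$ and $Y_k=(\beta_ku_k)^{-2}$ to obtain
$$Y_{k-1}\ge Y_k+(k+1)^2-O\Big(\sqrt{Y_k}+(k+1)^2u_k+\frac{Y_k}{(k+1)^2}\Big).$$
Sum over $\lceil\sqrt d\,\rceil<k\le d-1$. By (9), each of the three error terms contributes $O(d^{5/2})$ in total. Thus $Y_{\lceil\sqrt d\,\rceil}\ge d^3/3-O(d^{5/2})$, which together with (9) proves part 3. ∎
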